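# How Many Members Should a Group Recommender Ask?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender serves a persistent group of $d$ people whose attendance varies, and may ask only $k$ attendees for a rating after each session. We assume that the group's reward is a weighted mean of its attendees' ratings, and that attendance is arbitrary but fixed in advance. For every finite family of weight vectors, we determine the optimal worst-case coefficient of logarithmic regret within a constant factor for $k=1$, and within a factor $O(\log d)$ for all $k$. If each member has a fixed influence, asking $k$ people instead of one improves this coefficient by a factor $O(\min\{k,\log d\})$. This is tight, even for equal weights. Up to a constant, one well-chosen member's rating is never less useful than the group's mean rating, and it can be $\Omega(d)$ times more useful.

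**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** Group Recommendation, Multi-armed Bandits, Limited Feedback

## 1 Introduction

Few people like to fill in a form when a movie ends. A family or a film club may be glad to receive suggestions, yet unwilling to have everybody rate every one of them. It is much easier to ask one person.

Bento, Ioannidis, Muthukrishnan and Yan [3] model recommendation to a persistent group as a multi-armed bandit in which a different subgroup may attend each session. Their policy, Group-UCB, collects a rating from every attendee, and they ask whether a single group rating would do. We ask instead how many attendees need to be consulted, and which ones. Polling a random attendee is not the answer, because the people worth asking depend on how the subgroups overlap.

Let $D_k$ be the best achievable worst-case coefficient of $\ln T$ in the regret with $k$ ratings per session (Section 2.1). It takes the place of the group size in the bound of [3]. Throughout, weights sum to one and attendance does not react to the recommendations. We prove three things.

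First, two parameters of the family of possible weight vectors, a packing number $N$ and a covering number $\rho$, govern every budget:
$$D_1=\Theta(\rho),\qquad \tfrac14\Big(N+\frac\rho k\Big)\le D_k\le O\Big(\Big(N+\frac\rho k\Big)\ln\frac{ed}{N}\Big).$$
Up to the logarithm, the number of members worth asking is therefore $\rho/N$. The policy for $k=1$ does not need to know the family.

Second, suppose that each member has a fixed influence, as in both weighting schemes tested in [3]. The largest possible value of $D_1/D_k$ is then $\Theta(\min\{k,\ln d\})$. Thus one rating is within a logarithmic factor of all ratings, however the subgroups overlap. For unrestricted weights the largest value is $\Theta(k)$.

Third, the choice of respondent matters. Even with equal weights, a random attendee's rating can be worse by a factor $\Omega(\sqrt d)$, and the group rating by a factor $\Omega(d)$.

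## 2 Group Bandits with a Rating Budget

### 2.1 Problem Formulation

Let $G$ be a group of $d$ members and $A$ a set of $K\ge2$ genres. Let $\mathcal X$ be a finite set of probability vectors on $G$. Under $x\in\mathcal X$, the attendees are $S(x)=\{u:x_u>0\}$. We assume that every member attends under some $x$. For a vector $x$ and a set $U$, write $x(U)=\sum_{u\in U}x_u$.

An unknown sequence $x(1),\dots,x(T)\in\mathcal X$, with $T\ge K$, is fixed in advance. In session $t$ the recommender sees $x(t)$, and chooses a genre $a(t)$ and a set of at most $k$ attendees. A fresh rating vector in $[0,1]^d$ is drawn from an unknown distribution $\nu_{a(t)}$, and the chosen attendees' ratings are revealed. Ratings within a session may be correlated. The recommender may know $T$ and $\mathcal X$.

Let $\theta_a$ be the mean of $\nu_a$. The *gap* of $a$ under $x$ is $\max_b\langle x,\theta_b\rangle-\langle x,\theta_a\rangle$. The *regret* $R(T)$ is the expected sum of the gaps of the recommended genres, maximized over sequences. Let $\Delta_a$ be the least positive gap of $a$ over $\mathcal X$, or $\infty$ if there is none, and put $\Gamma=\sum_a1/\Delta_a$.

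A policy is *consistent* if $R(T)=o(T^\alpha)$ for all rating distributions and all $\alpha>0$. Define
$$D_k=\inf_{\text{consistent policies}}\ \sup_{(\nu_a):\,\Gamma>0}\ \limsup_{T\to\infty}\frac{R(T)}{\Gamma\ln T}.$$
This is nonincreasing in $k$, and $D_d$ corresponds to the feedback of [3]. All implied constants below are universal.

**The packing number.** Given a sequence $x^1,\dots,x^n\in\mathcal X$, call $U_i=S(x^i)\setminus\bigcup_{j<i}S(x^j)$ the *newcomers* at step $i$. Maximizing over all sequences, let
$$N=\max\sum_i x^i(U_i)^2 .$$
This is a weighted relative of the Grundy covering number [4], which counts the steps that have a newcomer.

**The covering number.** Let
$$\rho=\min\Big\{\sum_uq_u:\ q>0,\ \ \sum_u\frac{x_u^2}{q_u}\le1\ \text{ for all }x\in\mathcal X\Big\},\tag{1}$$
and let $q$ denote a minimizer. Program (1) is the equal-gap form of an allocation problem of Réda, Vakili and Kaufmann [11], whose agents can be sampled at any time. A similar importance-sampling quantity appears in [8].

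Cauchy–Schwarz gives $x(U)^2\le q(U)$, and the all-ones vector is feasible in (1). Hence $1\le N\le\rho\le d$.

### 2.2 Group-Poll

We separate the choice of respondents from the choice of genres. The former is made by a *survey*, which studies one genre, with mean $\theta$, at an integer accuracy $\tau\ge1$. When shown a vector $x$, a survey does one of two things.

* It **requests a trial**. For its $j$-th trial it specifies *intensities* $p_{u,j}\ge0$ on the attendees, with total at most $k$. Then $k$ independent draws are made. Each names $u$ with probability $p_{u,j}/k$, and nobody with the remaining probability. The named members report their ratings $r_{u,j}$.
* It **declines** and estimates $\langle x,\theta\rangle$. It specifies coefficients $b_{u,j}\ge0$, which vanish where $p_{u,j}=0$. It outputs the sum of $b_{u,j}r_{u,j}/p_{u,j}$ over all past draws, where $j$ is the draw's trial and $u$ is the member named.

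These choices may depend only on $x$ and on the weight vectors of the survey's earlier trials. For a fixed list of such vectors, the estimate has mean $\sum_{u,j}b_{u,j}\theta_u$ and variance at most
$$\sum_j\Big(\sum_ub_{u,j}\Big)^2+\sum_{u,j}\frac{b_{u,j}^2}{p_{u,j}}.\tag{2}$$
Indeed, trials are independent, and replacing all ratings by 1 can only increase a trial's second moment. Pairs of distinct draws then contribute at most the first sum, which we call the *shared term*. Single draws contribute the second, the *sampling term*.

A survey has *cost* $c$ if, for every $\tau$, it makes at most $c\tau$ trials and each estimate has mean squared error at most $1/\tau$. An error bound of $B/\tau$ for an integer $B$ gives cost $Bc$, by running the survey at accuracy $B\tau$.

Algorithm 1 turns a survey into a policy. Its layers follow Auer's SupLinRel [1], and it uses the standard median trick.

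**Algorithm 1** Group-Poll

```
H ← ⌈log₂ T⌉;  J ← ⌈32 ln T⌉
for each genre a and layer h ≤ H, create J surveys of accuracy 4^(h+1)
for t = 1 to T do
    observe x(t);  A₁ ← A
    for h = 1 to H do
        if a layer-h survey of a genre in A_h requests a trial for x(t) then
            take the first such survey and recommend its genre
            run the trial for that survey only, and end the session
        m_a ← median of the J layer-h estimates, for each a in A_h
        A_(h+1) ← { a in A_h : m_a ≥ max over b in A_h of m_b − 2^(1−h) }
    end for
    recommend any genre in A_(H+1)
end for
```

LEMMA 1. *With a survey of cost $c$, Group-Poll has $R(T)\le512\,cJ\,\Gamma+5$ and $R(T)=O(\sqrt{cKT\ln T})$. In particular, $D_k=O(c)$.*

*Proof.* Give each survey its own independent supply of rating vectors and random draws. Condition on the supplies of all layers below $h$. Since the sequence $x(t)$ is fixed, this determines which sessions reach layer $h$, their sets $A_h$, and which trials each layer-$h$ survey makes.

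The $J$ estimates in a median are therefore conditionally independent. Each errs by more than $2^{-h}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le T^{-4}$. There are at most $KHT\le T^3$ medians, so failures contribute at most 1 to the regret.

Suppose no median fails. Then an optimal genre is never removed, and every genre in $A_h$ has gap at most $8\cdot2^{-h}$. Sessions that pass all layers contribute at most 4 in total. The layer-$h$ trials of genre $a$ contribute at most
$$cJ4^{h+1}\cdot8\cdot2^{-h}=32cJ2^h,$$
and they contribute nothing unless $2^h\le8/\Delta_a$. Summing over $h$ gives $512cJ/\Delta_a$.

In the same way, sessions with gap above $\eta$ contribute at most $512cJK/\eta+5$, while the others contribute at most $\eta T$. Optimizing $\eta$ gives the second bound. ∎

### 2.3 Upper Bounds

THEOREM 1. *For $k=1$ there is a survey of cost $24\rho$ that uses no knowledge of $\mathcal X$. With it, Group-Poll has*
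$$R(T)\le O(\rho\,\Gamma\ln T)+5\qquad\text{and}\qquad R(T)=O\big(\sqrt{\rho KT\ln T}\big).$$

For weights summing to one, the bound of [3] is $8d\sum_a\Delta_a^{-2}\ln T+4Kd$, and it uses every attendee's rating. Theorem 1 uses one rating and depends on the group only through $\rho$. Linear contextual bandit bounds [1] depend on the dimension of the span of $\mathcal X$. We show in Section 3.2 that $\rho$ never exceeds this dimension and can be much smaller.

*Proof.* Let $n_u$ be the total intensity that $u$ has received. When shown $x$, compute for each attendee
$$\pi_u=\min\{\sqrt\tau\,x_u,\ \tau x_u^2/n_u\},$$
where the second entry is infinite if $n_u=0$. Let $P=\sum_u\pi_u$. If $P\ge2$, request a trial with intensities $\pi_u/P$.

*Number of trials.* We have $\pi_u\max\{n_u,\pi_u\}\le\tau x_u^2$. So attendees with $\max\{n_u,\pi_u\}>\tau q_u$ satisfy $\pi_u\le x_u^2/q_u$. By (1), together they receive intensity at most $1/P\le1/2$. Every other attendee still has $n_u\le2\tau q_u$ after the trial. Each trial therefore raises $\sum_u\min\{n_u,2\tau q_u\}$ by at least $1/2$, and there are at most $4\rho\tau$ trials.

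*Error.* Suppose $P<2$. Let $Z$ be the attendees with $\pi_u=\sqrt\tau x_u$. Ignore them, and put $b_{u,j}=x_up_{u,j}/n_u$ for the other attendees. The bias is at most $x(Z)<2/\sqrt\tau$. A trial has only one draw, so the shared term is absent. The sampling term is $\sum_{u\in S(x)\setminus Z}x_u^2/n_u<2/\tau$. The mean squared error is thus at most $6/\tau$. ∎

Using $k$ ratings is harder, because ratings of the same movie may be perfectly correlated. Collecting them $k$ times faster need not reduce the error.

THEOREM 2. *For every $\mathcal X$ and $k$, there is a survey, depending on $\mathcal X$, of cost $O\big((N+\rho/k)\ln(ed/N)\big)$.*

The proof bounds the shared term through the following lemma.

LEMMA 2. *Let $x^1,\dots,x^M\in\mathcal X$, and let $m_u(i)$ count the indices $j<i$ with $u\in S(x^j)$. Suppose that, for every $i$,*
$$\sum_{u,v}\frac{x^i_ux^i_v}{1+\max\{m_u(i),m_v(i)\}}>\frac1\tau.$$
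*Then $M\le N\tau\,(1+16\ln(2d/N))$.*

*Proof.* For an integer $\ell\ge1$, let $W_i(\ell)=x^i(\{u:m_u(i)<\ell\})$. Keep each index independently with probability $1/(2\ell)$. Given that $i$ is kept, an attendee with $m_u(i)<\ell$ is a newcomer at that step of the kept sequence with probability at least $1/2$. Jensen's inequality and the definition of $N$ give
$$\sum_iW_i(\ell)^2\le8\ell N.\tag{3}$$

The double sum in the hypothesis equals $\sum_{\ell\ge1}W_i(\ell)^2/(\ell(\ell+1))$. The terms with $\ell\ge2\tau$ total at most $1/(2\tau)$.

Put $\ell_0=\lfloor N\tau/d\rfloor$. At most $d\ell_0\le N\tau$ indices have an attendee with $m_u(i)<\ell_0$. Each of the remaining $M'$ indices has $W_i(\ell)=0$ for $\ell\le\ell_0$. Summing over these and using (3),
$$\frac{M'}{2\tau}\le\sum_{\ell_0<\ell<2\tau}\frac{8N}{\ell+1}\le8N\ln\frac{2\tau}{\ell_0+1}\le8N\ln\frac{2d}N.\qquad∎$$

*Proof of Theorem 2.* Say that a trial *includes* a member if it gives her positive intensity. Each member is included at most $\tau$ times. The $\ell$-th inclusion of $u$ has intensity $\min\{1,\tau q_u/\ell\}$. Let $n_u$ now count her inclusions so far. When shown $x$, request a trial if
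$$V:=\sum_{u,v}\frac{x_ux_v}{1+\max\{n_u,n_v\}}>\frac2\tau .$$

The candidates for inclusion are the attendees with $n_u<\tau$. If their next intensities total at most $k$, include them all and call the trial *complete*. Otherwise add them in decreasing order of intensity, stopping before the total exceeds $k$. No intensity exceeds 1, so this total is at least $k/2$.

*Number of trials.* The total intensity ever given to $u$ is at most
$$\int_0^\tau\frac{2\tau q_u}{y+\tau q_u}\,dy=2\tau q_u\ln(1+1/q_u).$$
By Jensen's inequality, these amounts sum to at most $2\tau\rho\ln(1+d/\rho)$. There are thus at most $4\tau(\rho/k)\ln(2d/N)$ incomplete trials.

A member who has attended $m$ complete trials has $n_u\ge\min\{\tau,m\}$. Hence, at each complete trial, $V$ is at most $1/\tau$ plus the double sum of Lemma 2 for the sequence of complete trials. That lemma bounds their number by $O(N\tau\ln(ed/N))$.

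*Error.* When $V\le2/\tau$, put $b_{u,j}=x_u/n_u$ for every trial $j$ that included $u$. The squared bias is at most $x(\{u:n_u=0\})^2\le V$.

Members $u$ and $v$ were included together at most $\min\{n_u,n_v\}$ times. So the shared term is at most
$$\sum_{u,v:\ n_u,n_v\ge1}\frac{x_ux_v}{\max\{n_u,n_v\}}\le2V.$$
Each inclusion of $u$ has $1/p_{u,j}\le1+n_u/(\tau q_u)$. So the sampling term is at most
$$\sum_{u:\ n_u\ge1}\Big(\frac{x_u^2}{n_u}+\frac{x_u^2}{\tau q_u}\Big)\le2V+\frac1\tau.$$
The mean squared error is at most $11/\tau$. ∎

### 2.4 A Lower Bound

THEOREM 3. *For every $\mathcal X$ and $k$, we have $D_k\ge\frac12\max\{N,\rho/k\}$.*

Theorems 1–3 give the bounds displayed in the introduction. The term $N$ extends an idea of Balseiro et al. [2] for bandits with cross-learning, whose lower bound with adversarial contexts uses a maximum acyclic subgraph. Their feedback is prescribed by a graph and cannot be chosen. Xu [12] studies changing populations with feedback from every active agent. Kale [6] obtains a budget trade-off for queries to experts.

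We use the change of measure of Lai and Robbins [7]. The next lemma also applies to the other kinds of feedback in Section 3.2.

LEMMA 3. *Let $x^1,\dots,x^n\in\mathcal X$, let $y_1,\dots,y_n\ge0$, and let $0<\Delta<1/2$. Let $\nu$ be a rating distribution with all means $1/2$. For each $i$, let $\nu^i$ be one whose expected group rating under $x^i$ exceeds $1/2+\Delta$. Suppose that, for every $j$ and every query allowed under $x^j$,*
$$\sum_{i\ge j}y_iI_i\le\Delta^2,$$
*where $I_i$ is the Kullback–Leibler divergence of the feedback under $\nu$ from the feedback under $\nu^i$. Then the regret coefficient is at least $\sum_iy_i$.*

*Proof.* Let everybody rate genre 1 exactly $1/2+\Delta$, and let all other genres have distribution $\nu$. Then $\Gamma=(K-1)/\Delta$. Present $x^1,\dots,x^n$ in this order, in blocks of length at least $\lfloor T/n\rfloor$.

Fix $a\ne1$ and $i$, and consider the alternative in which $a$ has distribution $\nu^i$. Let $E$ be the event that $a$ is recommended in more than half of block $i$. By consistency, $E$ has probability at most $T^{-1+o(1)}$ in the original instance, and so does its complement in the alternative.

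The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ [9, Theorem 14.2]. So the two laws of the history through block $i$ have divergence at least $(1-o(1))\ln T$. By the chain rule, this divergence is the expected sum of $I_i$, in the original instance, over the recommendations of $a$ in blocks $1,\dots,i$.

Multiply by $y_i$ and sum over $i$. The expected number of recommendations of $a$ is then at least $(1-o(1))\Delta^{-2}\sum_iy_i\ln T$. Each has gap $\Delta$, and summing over $a\ne1$ proves the claim. ∎

*Proof of Theorem 3.* The divergence of a fair coin from a coin of mean $1/2+\eta$ is $(2+o(1))\eta^2$ as $\eta\to0$. Fix $\beta>1$ and take $\Delta$ sufficiently small.

For the first bound, take a sequence attaining $N$, with every $U_i$ nonempty. Under $\nu$, all members of $U_i$ report the same fair coin. These coins are independent, and members outside $\bigcup_iU_i$ have their own. Under $\nu^i$, raise the mean of the coin of $U_i$ by $\beta\Delta/x^i(U_i)$. No member of $U_i$ attends under $x^j$ for $j<i$. Lemma 3 therefore applies with $y_i=x^i(U_i)^2/(2\beta^3)$, giving $D_k\ge N/(2\beta^3)$.

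For the second bound, note that (1) is convex and strictly feasible. Its optimality conditions give multipliers $\mu_x\ge0$, supported on tight constraints, such that
$$\sum_x\mu_x\frac{x_u^2}{q_u^2}=1\quad\text{for every }u.$$
Multiplying by $q_u$ and summing over $u$ gives $\sum_x\mu_x=\rho$.

Let $\nu$ consist of independent fair coins. List the vectors with $\mu_x>0$ in any order. The alternative for $x$ raises the mean of each $u$ by $\beta\Delta x_u/q_u$, and hence the expected group rating under $x$ by $\beta\Delta$. With $y_x=\mu_x/(2k\beta^3)$, each queried member contributes at most $\Delta^2/k$ to $\sum_xy_xI_x$. Hence $D_k\ge\rho/(2k\beta^3)$. Now let $\beta\to1$. ∎

## 3 The Value of a Rating

### 3.1 One Respondent Versus Many

Say that $\mathcal X$ has *fixed influence* if there are numbers $w_u>0$ such that $x_u=w_u/w(S(x))$ for every $x\in\mathcal X$ and $u\in S(x)$. It has *equal weights* if all $w_u$ are equal. Neither condition restricts which subgroups may meet.

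THEOREM 4. *Let $d\ge2$ and $1\le k\le d$, and consider groups of at most $d$ members.*

*(a) Every family with fixed influence has $D_1/D_k=O(\min\{k,\ln d\})$. With equal weights and at most $m$ attendees per session, $\ln d$ can be replaced by $1+\ln m$.*

*(b) Some family with equal weights has $D_1/D_k=\Omega(\min\{k,\ln d\})$.*

*(c) Every family has $D_1/D_k=O(k)$, and some family has $D_1/D_k=\Omega(k)$.*

Part (a) rests on a comparison of the covering and packing numbers. Its proof adapts the prices in Chvátal's analysis of greedy set cover [5].

LEMMA 4. *With fixed influence, $\rho\le N(4+\ln(d/N))$. With equal weights and at most $m$ attendees per session, $\rho\le N(1+\ln m)$.*

*Proof.* Cover $G$ greedily. At each step, choose a possible subgroup $S$ maximizing $w(U)/w(S)^2$, where $U$ is its uncovered part. Give each $u\in U$ the price $g_u=w_u\,w(U)/w(S)^2$. The prices assigned in this step total $(w(U)/w(S))^2$. Hence $g(G)\le N$.

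Fix $x\in\mathcal X$. Number its attendees $1,2,\dots$ in the order in which they were covered, and let $z_j=\sum_{i\ge j}x_i$. Just before $j$ was covered, the subgroup $S(x)$ had ratio at least $z_j/w(S(x))$. Thus $g_j\ge x_jz_j$, that is,
$$x_j^2/g_j\le x_j/z_j.$$
For equal weights, the right-hand sides sum to at most $1+\ln m$. Scaling $g$ by this factor makes it feasible in (1).

In general, put $\eta=\sqrt{N/d}$ and split $\sum_jx_j^2/(g_j+\eta^2)$ into three parts.

* Terms with $z_j\le\eta$ total at most 1.
* A term with $z_{j+1}>\eta$ is at most $x_j/z_j\le\ln(z_j/z_{j+1})$. These total at most $\ln(1/\eta)$.
* At most one term remains, and it is at most 1.

So $(2+\ln(1/\eta))(g+\eta^2)$ is feasible, and its total is at most $N(4+\ln(d/N))$. ∎

*Proof of Theorem 4.* Theorems 1 and 3 give $D_1/D_k=O(\min\{k,\rho/N\})$. This proves the first claim of (c) and, with Lemma 4, part (a).

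For the second claim of (c), take the $d$ vectors $\frac12e_v+\frac1{2d}\mathbf 1$ for $v\in G$. Every feasible $q$ has $q_v\ge1/4$, so $D_1\ge d/8$. Everybody always attends. Make $M=\lceil(1+d/k)\tau\rceil$ trials with all intensities $k/d$, and then use $b_{u,j}=x_u/M$. By (2), this survey has cost at most $3d/k$. Hence $D_k=O(d/k)$.

It remains to prove (b). Put $L=\min\{k,\lfloor\frac1{16}\log_2d\rfloor\}$. If $L=0$, the claim follows from $D_1\ge D_k$. Otherwise we construct a family with $\rho\ge L^2$ and a survey of cost $O(L)$ for it.

**The family.** Let $F$ be the field of order $n=64^L$. It has $m=n(n-1)$ nonconstant affine maps $f:F\to F$. There will be one subgroup for each $s\in F$.

For each integer $i$ with $2L<i\le3L$, choose $B_i\subset F$ of size $n4^{-i}$. For each map $f$, create $2^i$ members of *class $i$*, who belong to subgroup $s$ exactly when $f(s)\in B_i$. Every subgroup then has $m2^{-i}$ members of class $i$.

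Add *regulars*, who form class 0 and always attend, so that every subgroup has $m$ members. Use equal weights. The regulars have total weight at least $3/4$, and the group has at most $m2^{3L+1}\le2^{16L}\le d$ members.

For $s\ne s'$ and a uniformly random $f$, the pair $(f(s),f(s'))$ is uniform over pairs of distinct elements. So the non-regular members common to two different subgroups have weight at most
$$\sum_{i>2L}2^i16^{-i}\le1/n.\tag{4}$$

**One respondent.** A member of class $i>0$ belongs to a fraction $4^{-i}$ of the subgroups. Average the constraints of (1) over $s$, and apply Cauchy–Schwarz to the non-regular members. This gives
$$\rho\ge\Big(\sum_{2L<i\le3L}m2^i\cdot\frac{2^{-i}}m\Big)^2=L^2 .$$
By Theorem 3, $D_1\ge L^2/2$.

**A survey with $k$ respondents.** Give each member of class $i$, including class 0, the price $g_u=2^{-i}/m$. For every $x$ in the family and every $U\subseteq S(x)$,
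$$g(G)\le L+1,\qquad\sum_u\frac{x_u^2}{g_u}\le L+1,\qquad x(U)^2\le4g(U).\tag{5}$$
In the first two bounds, each class contributes at most 1. For the third, let $\alpha_i\le2^{-i}$ be the weight of the class-$i$ part of $U$. Then
$$\Big(\sum_i\alpha_i\Big)^2\le2\sum_i\alpha_i\sum_{i'\ge i}\alpha_{i'}\le4\sum_i\alpha_i2^{-i}=4g(U).$$

The survey keeps a *progress* $z_u$ for each member, initially 0. When shown $x$, let $U$ be the attendees with $z_u<1$. If $g(U)>1/\tau$, request a trial at *rate*
$$\lambda=\min\Big\{\frac n\tau,\ \frac1{\tau g(U)}\Big\}<1 .$$
Each $u\in U$ receives intensity $k\tau g_u\lambda$, and her progress increases by $\lambda$. The intensities total at most $k$, and $z_u<2$ always holds.

A trial at rate $1/(\tau g(U))$ raises $\sum_ug_uz_u$ by $1/\tau$, so there are at most $2(L+1)\tau$ such trials. A trial at rate $n/\tau$ requires $\tau>n$, and each subgroup has at most $\lceil\tau/n\rceil\le2\tau/n$ of them. There are thus $O(L\tau)$ trials in all.

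**Its error.** Suppose the survey declines $x$. Let $U_j$ and $\lambda_j$ be the set and rate of trial $j$. Put $b_{u,j}=x_u\lambda_j/z_u$ if $u\in U_j$ and $z_u\ge1$, and $b_{u,j}=0$ otherwise.

By (5), the squared bias is at most $4/\tau$. Also by (5), the sampling term is at most $(L+1)/(k\tau)\le2/\tau$.

The shared term is at most $\sum_jc_j^2$, where $c_j=\lambda_jx(U_j)$. Note that $\sum_jc_j=\sum_ux_uz_u\le2$. There are two kinds of trials.

* Suppose trial $j$ was made with another subgroup. If $U_j$ contains the regulars, then $c_j\le\lambda_j\le2/\tau$. Otherwise it contains none of them, since they all have the same progress, and (4) gives $c_j\le(n/\tau)/n$. These trials contribute at most $4/\tau$.
* Suppose trial $j$ was made with $S(x)$. Then (5) gives $c_j^2\le4\lambda_j^2g(U_j)\le4\lambda_j/\tau$. The sets $U_j$ of these trials are nested and nonempty, so their rates sum to less than 2. They contribute at most $8/\tau$.

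The mean squared error is at most $18/\tau$. Lemma 1 gives $D_k=O(L)$, so $D_1/D_k=\Omega(L)$. ∎

### 3.2 Other Single Ratings

Define $D_{\rm grp}$ like $D_1$, for a recommender that sees only the group rating $\sum_ux_u(t)r_u(t)$, where $r(t)$ is the session's rating vector. Define $D_{\rm rnd}$ for one that sees the identity and rating of one attendee, drawn from $x(t)$.

THEOREM 5. *(a) Let $n$ be the dimension of the span of $\mathcal X$. Then $\rho\le n$ and $D_{\rm grp}\ge n/576$. Hence $D_1=O(D_{\rm grp})$ for every family.*

*(b) For equal weights on all subgroups of at least $d/2$ members, $D_1=O(1)$ and $D_{\rm grp}=\Omega(d)$.*

*(c) For infinitely many $d$, some family with equal weights has $D_1=O(1)$ and $D_{\rm rnd}=\Omega(\sqrt d)$.*

*Proof.* (a) Choose a basis $x^1,\dots,x^n\in\mathcal X$ of the span. Let $v_u=(x^1_u,\dots,x^n_u)$. These vectors are nonzero and span $\mathbb R^n$. For such vectors, Lewis's theorem for $\ell_1$ [10] gives weights $\omega_u>0$ with
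$$\sum_u\omega_u=n,\qquad\omega_u^2=v_u^\top M^{-1}v_u,\qquad\text{where }M=\sum_uv_uv_u^\top/\omega_u.$$
Write $x\in\mathcal X$ as $x_u=\langle v_u,\xi\rangle$, and let $Q=\sum_ux_u^2/\omega_u=\xi^\top M\xi$. Cauchy–Schwarz gives $x_u\le\omega_u\sqrt Q$, so $Q\le\sqrt Q\sum_ux_u=\sqrt Q$. Thus $\omega$ is feasible in (1), and $\rho\le n$.

For the lower bound, choose vectors $\delta^i$ such that $\langle x^j,\delta^i\rangle$ is 1 for $j=i$ and 0 otherwise. Let $Z$ be uniform on $[\frac14,\frac34]$, and let $\psi(z)=48(z-\frac14)(\frac34-z)$. Then $\mathbb E\psi(Z)=2$, and $|\psi'|\le24$ on this interval.

Under $\nu$, everybody reports $Z$. Under $\nu^i$, member $u$ reports $Z+\Delta\psi(Z)\delta^i_u$, which lies in $[0,1]$ for small $\Delta$. The group rating under $x^j$ is unchanged for $j\ne i$. Under $x^i$ it becomes $Z+\Delta\psi(Z)$, with mean $1/2+2\Delta$.

For $\Delta<1/24$, the map $z\mapsto z+\Delta\psi(z)$ is an increasing bijection of the interval. The ratio of the old density to the new one is therefore within $24\Delta$ of 1. Bounding the divergence by the $\chi^2$-divergence gives $I_i\le576\Delta^2$. Apply Lemma 3 with $y_i=1/576$.

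(b) This family spans $\mathbb R^d$, and the constant vector $2/d$ is feasible in (1).

(c) For $m\ge2$, take $m-1$ regulars and $m^2$ guests. Each subgroup consists of the regulars and one guest. Assigning $2/m$ to each regular and $2/m^2$ to each guest is feasible in (1), so $\rho\le4$.

Let $\nu$ consist of independent fair coins, and let $\nu^i$ raise the mean of guest $i$ by $2m\Delta$. That guest is drawn with probability $1/m$ in her own subgroup, and never otherwise. So $I_i\le9m\Delta^2$ there for small $\Delta$, and $I_i=0$ elsewhere. Lemma 3 with $y_i=1/(9m)$ gives $D_{\rm rnd}\ge m/9$. ∎

## 4 Conclusion

When members have fixed influence, a recommender that chooses one respondent per session loses at most a logarithmic factor in the worst-case regret coefficient. For some attendance patterns this loss is unavoidable. Several questions remain. Can $D_k$ be determined within a constant factor for every family and every $k$? With fixed influence, do polylogarithmically many respondents always come within a constant factor of full feedback? Do the same bounds hold when attendance reacts to earlier recommendations?
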